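\documentclass{amsart}
\usepackage{amsmath,amssymb,fullpage,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\CC}{\mathbb C}
\newcommand{\ii}{\mathfrak i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cD}{\mathcal D}
\newcommand{\cB}{\mathcal B}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ran}{\operatorname{Range}}

\begin{document}

\title{Recovering a potential from one complex-shifted spectrum}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Ovall and Reid detect eigenvectors of an operator $\cL$ that are localized in a region $R$ from the eigenvalues of $\cL+\ii s\chi_R$. We ask how much of $\cL$ these eigenvalues retain. Let $\cL$ be a Dirichlet Schr\"odinger operator on an interval, with a bounded real potential, and let $R$ be a proper subinterval sharing an endpoint with it. We prove that, for any single $s>0$, the eigenvalues and their multiplicities determine the potential. On bounded sets of potentials, its antiderivative satisfies a H\"older stability estimate. It follows that the eigenvalues of $\cL$, together with the localization measures of its eigenvectors in $R$, also determine the potential. For the corresponding Jacobi matrices we characterize all possible spectra and give a convergent reconstruction algorithm. We use this to show that every finite list of points in the strip $0<\Im z<s$ occurs as the lowest eigenvalues of $\cL+\ii s\chi_R$ for some potential.
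\end{abstract}

\maketitle

\section{Introduction}\label{Intro}
The subject of this paper is an inverse problem suggested by the computation of localized eigenvectors. We work with the eigenvalue problem
\begin{align}\label{Model}
\cL\psi\doteq-\psi''+V\psi=\lambda\psi\mbox{ in }\Omega=(0,1)\quad,\quad \psi(0)=\psi(1)=0~,
\end{align}
where $V\in L^\infty(\Omega)$ is real. No sign is imposed on $V$, since adding a constant only translates the spectrum. The eigenpairs are $(\lambda_n,\psi_n)$, with $\lambda_1<\lambda_2<\cdots$. The localization of a function $v$ in a non-empty open set $R\subset\Omega$ that is not dense is measured by
\[
\tau(v,R)=\|v\|_{L^2(R)}/\|v\|_{L^2(\Omega)}~.
\]

To find eigenvectors for which $\tau$ is near $1$, Ovall and Reid~\cite{OR} choose $s>0$ and compute eigenpairs $(\mu,\phi)$ of
\begin{align}\label{Ls}
\cL_s=\cL+\ii s\,\chi_R~.
\end{align}
These satisfy $\Im\mu=s[\tau(\phi,R)]^2\in(0,s)$. For small $s$, the $n$th eigenvalue is close to $\lambda_n+\ii s[\tau(\psi_n,R)]^2$, so one complex number encodes both an eigenvalue of $\cL$ and a localization measure. Darrow and Ovall~\cite{DO} quantify this encoding, and extend it to general subspaces. For larger $s$ the encoding can mislead, as the examples in~\cite{OR} show. It is natural to wonder whether information has then been lost, or has only been rearranged. We pose this as follows:
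\begin{equation}\tag{Q}\label{Q}
\parbox{0.85\linewidth}{Given $R$ and one value $s>0$, do the eigenvalues of $\cL_s$ determine $V$? Which eigenvalues can occur?}
\end{equation}
Eigenvalues are always counted with algebraic multiplicity. This matters because $\cL_s$, although called normal in the preprint version of~\cite{OR}, can have Jordan blocks of any size (Theorem~\ref{Realize}).

Two lines of earlier work bear on~\eqref{Q}. The first is the selfadjoint theory. One Dirichlet spectrum leaves an infinite-dimensional family of potentials~\cite{PT}, and more data are needed. These may be a second spectrum for another boundary condition~\cite{Borg}, the norming constants~\cite{GL}, or half of the potential~\cite{HL}. They may also be the Dirichlet spectra of the two pieces obtained by cutting $\Omega$ at a point, provided the three spectra are disjoint~\cite{Piv,GS}. Closest in spirit to~\eqref{Q} is the work of Rundell and Sacks~\cite{RS13}, who keep the Dirichlet conditions for a string and measure a second spectrum after adding a known mass. They study reconstruction and the choice of mass, but do not settle uniqueness in general.

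The second line concerns dissipation acting at a single point. One complex spectrum is then known to be enough in many problems, for example for strings damped at one end (cf.~\cite{MP}). Arlinski\u\i\ and Tsekanovski\u\i~\cite{AT} proved that any $n$ points of the open upper half-plane are the spectrum of exactly one $n\times n$ Jacobi matrix with a positive imaginary part in its first diagonal entry; see~\cite{KT} for related perturbations. These results rely on the imaginary part having rank one, so that the eigenvalues determine a scalar characteristic function. That mechanism is not available for~\eqref{Ls}, whose imaginary part has infinite rank. General complex potentials can be recovered from richer data, such as two spectra~\cite{MW} or the spectral pair of~\cite{PS}.

We answer the first part of~\eqref{Q} for the end intervals
\[
R=(0,a)\quad,\quad 0<a<1~,
\]
and so, by reflection, for $R=(a,1)$. Such regions appear in each of the one-dimensional examples of~\cite{OR}. One spectrum determines $V$, with no smallness or genericity assumption on $V$, $a$ or $s$. Some condition on $R$ is necessary, because $V(x)$ and $V(1-x)$ give the same spectrum whenever $R$ is symmetric about $1/2$. Our main tool is the classical transformation kernel between two potentials, used as in~\cite{Suz,RS92,MW}. The new ingredient is a flux identity for this kernel, whose integrand has one sign when the imaginary part of the potential is monotone.

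The paper is organized as follows. In Section~\ref{Theory} we prove uniqueness and stability, and deduce that the pairs $(\lambda_n,\tau(\psi_n,R))$ determine $V$. In Section~\ref{Template} we answer both parts of~\eqref{Q} for Jacobi matrices, extending the existence and uniqueness theorem of~\cite{AT} from rank one to every rank, and give a reconstruction algorithm. In Section~\ref{Realization} we return to~\eqref{Ls} and prescribe any finite number of its eigenvalues. Section~\ref{Conclusions} lists what remains open.

\section{Theoretical Results and Illustrations}\label{Theory}
Let $q,\tilde q\in L^\infty(\Omega)$ be complex potentials bounded by $M\ge1$. Objects that belong to $\tilde q$ carry a tilde, and $c,C$ denote positive constants depending only on $M$ and $a$. Let $u(x,z)$ solve $-u''+qu=zu$ with $u(0,z)=0$ and $u'(0,z)=1$, and put $\Delta(z)=u(1,z)$. We use the following standard facts (cf.~\cite{PT,FY}). The function $\Delta$ is entire of order $1/2$, and its zeros $\mu_n$ are the Dirichlet eigenvalues of $-d^2/dx^2+q$, with multiplicity. When they are ordered by real part,
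\begin{align}\label{Standard}
|\mu_n-n^2\pi^2|\le C\quad,\quad |\Delta(z)|\le \frac{Ce^{|\Im\sqrt z|}}{1+|z|^{1/2}}\quad,\quad \Delta(-t^2)\sim\frac{\sinh t}{t}\mbox{ as }t\to\infty~.
\end{align}

We also recall the transformation kernel (cf.~\cite{FY,Suz}). Set
\[
W(x,y)=\tilde q(x)-q(y)\quad,\quad \kappa(x)=\frac12\int_0^x(\tilde q-q)\,dt~,
\]
and consider, on the triangle $0\le y\le x\le1$, the Goursat problem
\begin{align}\label{Goursat}
K_{xx}-K_{yy}=WK\quad,\quad K(x,0)=0\quad,\quad K(x,x)=\kappa(x)~.
\end{align}
In the coordinates $\xi=(x+y)/2$, $\eta=(x-y)/2$, it is the Volterra equation
\[
K=\kappa(\xi)-\kappa(\eta)+\int_\eta^\xi\!\int_0^\eta WK\,d\eta'\,d\xi'~.
\]
This has a unique continuous solution, and $|K|\le C$. Differentiation gives
\begin{align}\label{Derivatives}
K_x=\tfrac12\big(\kappa'(\xi)-\kappa'(\eta)\big)+G_1\quad,\quad K_y=\tfrac12\big(\kappa'(\xi)+\kappa'(\eta)\big)+G_2~,
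\end{align}
where $G_1,G_2$ are continuous and bounded by $C$. In particular, $K$ is Lipschitz with constant $C$. For smooth potentials $K$ is $C^2$, and two integrations by parts show that
\begin{align}\label{Transform}
\tilde u(x,z)=u(x,z)+\int_0^xK(x,y)u(y,z)\,dy~.
\end{align}
If uniformly bounded potentials converge in $L^1$, then $K$, $G_1$ and $G_2$ converge uniformly. Mollification therefore extends~\eqref{Transform} to all bounded potentials. It also allows us to assume smoothness in the proofs of Propositions~\ref{Flux} and~\ref{Propagate}.

We begin with the flux identity.

\begin{proposition}\label{Flux}
If $\Im q=\Im\tilde q=\theta$, then
\begin{align}\label{FluxId}
\int_0^1\!\int_0^x\big(\theta(x)-\theta(y)\big)|K(x,y)|^2\,dy\,dx=\Im\int_0^1\overline{K(1,y)}\,K_x(1,y)\,dy~.
\end{align}
\end{proposition}
\begin{proof}
Let $j_1=\Im(\overline KK_x)$ and $j_2=\Im(\overline KK_y)$. By~\eqref{Goursat},
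\[
\partial_xj_1-\partial_yj_2=\big(\theta(x)-\theta(y)\big)|K|^2~.
\]
The integral of the left side over the triangle is
\[
\int_0^1j_1(1,y)\,dy+\int_0^1j_2(x,0)\,dx-\int_0^1(j_1+j_2)(x,x)\,dx~.
\]
The second term vanishes because $K(x,0)=0$. The third integrand is $\Im(\overline\kappa\kappa')$, which vanishes because $\kappa$ is real.
\end{proof}

The right side of~\eqref{FluxId} is controlled by the eigenvalues. With the $\mu_n$ ordered by real part, and the $\tilde\mu_n$ listed in any order, define
\begin{align}\label{Eps}
\varepsilon=\sup_{n\ge1}\,n^{-1/4}|\mu_n-\tilde\mu_n|~.
\end{align}

\begin{proposition}\label{Boundary}
If $\Im q\ge0$ and $\varepsilon\le1$, then $\|K(1,\cdot)\|_{L^2(\Omega)}\le C\varepsilon$.
\end{proposition}
\begin{proof}
By Hadamard's theorem,
\[
\frac{\tilde\Delta(z)}{\Delta(z)}=\prod_{m\ge1}\left(1+\frac{\tilde\mu_m-\mu_m}{\mu_m-z}\right)
\]
up to a constant factor. Letting $z\to-\infty$ and using~\eqref{Standard} shows that the factor is $1$.

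Let $\omega_n=(n-1/2)\pi$ and $z_n=\omega_n^2-\ii$. Since $\Im\mu_m\ge0$, we have $|\mu_m-z_n|\ge1$. Together with~\eqref{Standard}, this gives $|\mu_m-z_n|\ge c|m^2\pi^2-\omega_n^2|$. Splitting the following sum at $m=2n$, we obtain
\[
\sum_{m\ge1}\frac{|\tilde\mu_m-\mu_m|}{|\mu_m-z_n|}\le C\varepsilon\sum_{m\ge1}\frac{m^{1/4}}{|m-n+\frac12|\,(m+n)}\le C\varepsilon\,\frac{\log(n+1)}{n^{3/4}}\le C\varepsilon\,n^{-2/3}~.
\]
Also $|\Delta(z_n)|\le C/n$. By~\eqref{Transform} at $x=1$, it follows that
\begin{align}\label{Coefficients}
\omega_n\left|\int_0^1K(1,y)u(y,z_n)\,dy\right|=\omega_n|\tilde\Delta(z_n)-\Delta(z_n)|\le C\varepsilon\,n^{-2/3}~.
\end{align}
Now apply~\eqref{Transform} to the pair of potentials $(-\ii,q)$. This gives $\omega_nu(\cdot,z_n)=(I+K_0)\sin(\omega_n\,\cdot)$, where $K_0$ is a Volterra operator whose kernel is bounded by $C$. So~\eqref{Coefficients} bounds the coefficients of $(I+K_0^t)K(1,\cdot)$ in the orthogonal basis $\{\sin\omega_ny\}$ of $L^2(\Omega)$. The claim follows from $\sum n^{-4/3}<\infty$ and $\|(I+K_0^t)^{-1}\|\le C$.
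\end{proof}

When $\theta=s\chi_R$, the left side of~\eqref{FluxId} sees $K$ only on the rectangle $(a,1)\times(0,a)$. We next pass from there to the diagonal.

\begin{proposition}\label{Propagate}
If $\sigma=\|K\|_{L^2((a,1)\times(0,a))}$, then $|\kappa(x)|\le C\sigma^{2/5}$ for $0\le x\le a$.
\end{proposition}
\begin{proof}
We may assume that $\sigma\le1$. Extend $K$ to be odd in $y$, and $q$ to be even. The wave equation in~\eqref{Goursat} then holds for $|y|\le x\le1$. We estimate the Cauchy data on the segment $x=a$, $|y|\le a$.

If $|K|=d$ at some point of the closed rectangle, the Lipschitz bound gives $|K|\ge d/2$ on a part of the rectangle of area at least $cd^2$. Hence $|K(a,y)|\le C\sigma^{1/2}$ for $|y|\le a$.

For $-a\le y_1\le y_2\le a$, let $g(x)=\int_{y_1}^{y_2}K(x,y)\,dy$ on $[a,1]$. Then $\|g\|_{L^2(a,1)}\le C\sigma$, and
\[
|g''(x)|=\left|K_y(x,y_2)-K_y(x,y_1)+\int_{y_1}^{y_2}WK\,dy\right|\le C~.
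\]
Comparing $g$ with its linear Taylor polynomial in $L^2(a,a+h)$ gives $|g'(a)|\le C(h^{-3/2}\sigma+h)$ for $0<h\le1-a$. We take $h=(1-a)\sigma^{2/5}$, or let $h\to0$ if $\sigma=0$, and find that
\[
\left|\int_{y_1}^{y_2}K_x(a,y)\,dy\right|\le C\sigma^{2/5}~.
\]
For $|y|\le x\le a$ and $t=a-x$, d'Alembert's formula reads
\[
2K(x,y)=K(a,y+t)+K(a,y-t)-\int_{y-t}^{y+t}K_x(a,y')\,dy'+\int_x^a\!\int_{|y'-y|\le x'-x}WK\,dy'\,dx'~.
\]
Every point $(x',y')$ used here satisfies $|y'|\le x'\le a$. Thus $f(x)=\max_{|y|\le x}|K(x,y)|$ obeys $f(x)\le C\sigma^{2/5}+C\int_x^af$. Gronwall's inequality and $\kappa(x)=K(x,x)$ finish the proof.
\end{proof}

We can now prove our main result.

\begin{theorem}\label{Main}
Let $R=(0,a)$ with $0<a<1$. Let $V,\tilde V$ be real potentials bounded by $M$, and let $0<s\le M$. Define $\varepsilon$ by~\eqref{Eps} from the eigenvalues of $\cL_s$ and $\tilde\cL_s$. Then
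\begin{align}\label{Stability}
\max_{0\le x\le1}\left|\int_0^x(V-\tilde V)\,dt\right|\le C(a,M)\left(\frac\varepsilon s\right)^{1/5}~.
\end{align}
In particular, for each $s>0$, the eigenvalues of $\cL_s$ determine $V$ among all bounded real potentials.
\end{theorem}
\begin{proof}
The estimate is trivial if $\varepsilon>1$. Otherwise, take $q=V+\ii s\chi_R$ and $\tilde q=\tilde V+\ii s\chi_R$, which are bounded by $2M$. The weight in~\eqref{FluxId} is $-s$ on the rectangle $(a,1)\times(0,a)$, and is zero on the rest of the triangle. By Propositions~\ref{Flux} and~\ref{Boundary}, and~\eqref{Derivatives},
\[
s\,\sigma^2\le\|K(1,\cdot)\|_{L^2(\Omega)}\|K_x(1,\cdot)\|_{L^2(\Omega)}\le C\varepsilon~.
\]
Proposition~\ref{Propagate} now gives~\eqref{Stability} for $x\le a$.

Next replace $x$ by $1-x$ in both operators, which does not change their eigenvalues. For the new kernel, the weight is $+s$ on $(1-a,1)\times(0,1-a)$ and zero elsewhere. The same argument bounds $\int_x^1(V-\tilde V)\,dt$ for $a\le x\le1$. Combining the two bounds gives~\eqref{Stability} for all $x$.
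\end{proof}

Because the constant in~\eqref{Stability} does not depend on $s$, we can let $s$ tend to zero. This gives a statement about $\cL$ alone.

\begin{corollary}\label{Table}
Let $R=(0,a)$ with $0<a<1$, and let $V,\tilde V$ be bounded and real. If $\lambda_n=\tilde\lambda_n$ and $\tau(\psi_n,R)=\tau(\tilde\psi_n,R)$ for every $n$, then $V=\tilde V$ almost everywhere.
\end{corollary}
\begin{proof}
Let $g=\inf_n(\lambda_{n+1}-\lambda_n)>0$. For complex $t$ with $|t|<g/2$, the spectrum of $\cL+\ii t\chi_R$ consists of simple eigenvalues $\mu_n(t)$. They are analytic in $t$, and satisfy $|\mu_n(t)-\lambda_n|\le|t|$ and $\mu_n'(0)=\ii[\tau(\psi_n,R)]^2$ (cf.~\cite[Chapter VII]{Kato}). The same holds for $\tilde\cL$. Hence $\mu_n-\tilde\mu_n$ has a double zero at $t=0$ and is bounded by $g$ on the disk. The Schwarz lemma gives $|\mu_n(s)-\tilde\mu_n(s)|\le4s^2/g$ for all $n$. So $\varepsilon/s\to0$ as $s\to0$, and~\eqref{Stability} applies.
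\end{proof}

A finite-dimensional relative of Corollary~\ref{Table} is the convexity theorem of Bloch, Flaschka and Ratiu~\cite{BFR} for isospectral Jacobi matrices. Our next two results show that the shift need not be known in advance, and that it need not be a step.

\begin{corollary}\label{Triple}
The eigenvalues of $\cL+\ii s\chi_{(0,a)}$ determine the triple $(V,a,s)$ among all bounded real $V$, $a\in(0,1)$ and $s>0$.
\end{corollary}
\begin{proof}
Suppose two triples give the same eigenvalues, and let $\theta=s\chi_{(0,a)}$ and $\tilde\theta=\tilde s\chi_{(0,\tilde a)}$. By Proposition~\ref{Boundary}, $K(1,\cdot)=0$. Then $\kappa(1)=0$, so $sa=\tilde s\tilde a$. Also $K_y(1,\cdot)=0$, so by~\eqref{Derivatives} the step functions $\theta(t)+\theta(1-t)$ and $\tilde\theta(t)+\tilde\theta(1-t)$ have the same jumps in $(0,1/2)$. The first of them jumps down at $a$ if $a<1/2$, jumps up at $1-a$ if $a>1/2$, and is constant if $a=1/2$. Hence $a=\tilde a$ and $s=\tilde s$, and Theorem~\ref{Main} gives $V=\tilde V$.
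\end{proof}

\begin{theorem}\label{Monotone}
Let $\theta$ be a given bounded, real, monotone function that is not constant on $(0,1)$. Then the eigenvalues of $\cL+\ii\theta$ determine the bounded real potential $V$.
\end{theorem}
\begin{proof}
Adding a constant, we may assume that $\theta\ge0$. Choose a level strictly between $\inf\theta$ and $\sup\theta$, and let $a\in(0,1)$ be a point at which $\theta$ passes from one side of it to the other, so that $\theta(x)\ne\theta(y)$ whenever $y<a<x$. If $V$ and $\tilde V$ give the same eigenvalues, then $K(1,\cdot)=0$ by Proposition~\ref{Boundary}. The integrand on the left of~\eqref{FluxId} has one sign, so $K=0$ on $(a,1)\times(0,a)$. Proposition~\ref{Propagate} gives $V=\tilde V$ on $(0,a)$. Reflection gives the same on $(a,1)$.
\end{proof}

\begin{remark}[Finite Data, Small Shifts]
Suppose that only the first $N$ eigenvalues are known to agree, to within $\varepsilon_0$. Then~\eqref{Standard} gives $\varepsilon\le\varepsilon_0+CN^{-1/4}$, and~\eqref{Stability} still applies. We do not claim that the exponent $1/5$ is optimal. However, $\varepsilon/s$ cannot be replaced by $\varepsilon/s^\beta$ with $\beta<1$, because $V(x)$ and $V(1-x)$ give $\varepsilon\le2s$ for small $s$.
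\end{remark}

\begin{example}[Detecting Symmetry]
Let $R=(0,1/2)$. If $V$ is symmetric about $1/2$, then every eigenvector has $[\tau(\psi_n,R)]^2=1/2$. This is why an example in~\cite{OR} with a symmetric barrier has no eigenvector localized on one side. The converse also holds. If $[\tau(\psi_n,R)]^2=1/2$ for every $n$, then $V(x)$ and $V(1-x)$ have the same data in Corollary~\ref{Table}, so they are equal.

Similarly, reflecting $V$ replaces each eigenvalue $\mu$ of $\cL_s$ by $\overline\mu+\ii s$. By Theorem~\ref{Main}, the eigenvalues of $\cL_s$ are symmetric about the line $\Im z=s/2$ if and only if $V$ is symmetric.
\end{example}

\section{An Algorithm Template for the Discrete Form of~\eqref{Q}}\label{Template}
By a Jacobi matrix we mean a real symmetric tridiagonal $n\times n$ matrix $J$ with positive off-diagonal entries $b_1,\dots,b_{n-1}$. Three-point finite differences for~\eqref{Model} give such a matrix, after the signs of alternate coordinates are changed. Here all $2n-1$ entries are unknown. Fix $s>0$ and $1\le k\le n-1$. Let $P$ be the orthogonal projector onto the first $k$ coordinates, and set
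\[
Q=I-P\quad,\quad J_s=J+\ii sP~.
\]
Let $\cD$ be the set of monic polynomials of degree $n$ whose zeros satisfy
\begin{align}\label{Admissible}
0<\Im\mu_j<s\quad(1\le j\le n)\quad,\quad\sum_{j=1}^n\Im\mu_j=ks~.
\end{align}

We first record two elementary facts. The first is that $J$ and $P$ have no common invariant subspace other than $\{0\}$ and $\CC^n$. Indeed, such a subspace and its orthogonal complement are both invariant under $PJQJP=b_k^2e_ke_k^*$, so one of them contains $e_k$. Repeated application of $PJP$, $QJP$ and $QJQ$ to $e_k$ then generates $\CC^n$. Consequently, a Hermitian matrix that commutes with $J$ and $P$ is scalar.

The second concerns upper Hessenberg matrices $T,\tilde T$ with positive subdiagonals and the same characteristic polynomial. Define $X$ by $XT^je_1=\tilde T^je_1$ for $0\le j<n$. Then
\begin{align}\label{Krylov}
XT=\tilde TX\quad,\quad Xe_1=e_1\quad,\quad X\mbox{ is upper triangular with positive diagonal}~.
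\end{align}
This holds by the Cayley--Hamilton theorem, because both Krylov matrices are upper triangular with positive diagonal.

\begin{theorem}\label{Jacobi}
The map $J\mapsto\det(z-J_s)$ is a homeomorphism from the set of $n\times n$ Jacobi matrices onto $\cD$. Thus any $n$ points satisfying~\eqref{Admissible}, with repetitions allowed, are the eigenvalues of $J_s$ for exactly one $J$.
\end{theorem}
\begin{proof}
An eigenvector $\phi$ of $J_s$ has non-zero first and last components. Therefore $\Im\mu=s\|P\phi\|^2/\|\phi\|^2\in(0,s)$. Taking the trace of $J_s$ shows that the map takes its values in $\cD$.

To prove injectivity, suppose that $J_s$ and $\tilde J_s$ have the same characteristic polynomial. Take $X$ from~\eqref{Krylov}, and let $H=X^*X$. Then
\[
HJ_s-J_s^*H=X^*(\tilde J_s-\tilde J_s^*)X=2\ii s\,X^*PX~.
\]
Taking traces gives $\|XP\|_F^2=\|PX\|_F^2$ in the Frobenius norm. Since $QXP=0$, this forces $PXQ=0$; this step is the discrete form of Proposition~\ref{Flux}. So $X$ commutes with $P$, and hence $XJ=\tilde JX$. It follows that $H$ commutes with $J$ and $P$, and so $H$ is scalar. By~\eqref{Krylov}, $X=I$ and $J=\tilde J$.

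The set $\cD$ is open in a real affine space of dimension $2n-1$. It is connected, being a continuous image of the convex set~\eqref{Admissible}. The Jacobi matrices form an open subset of $\mathbb R^{2n-1}$. By invariance of domain, our map is a homeomorphism onto an open subset of $\cD$.

It remains to show that this subset is closed in $\cD$. Suppose that the polynomials of a sequence of Jacobi matrices converge to $p\in\cD$. The identity
\[
\|J\|_F^2=\Re\sum_j\mu_j^2+ks^2
\]
shows that the sequence is bounded. A subsequence converges to a tridiagonal $J$ with all $b_j\ge0$ and $\det(z-J_s)=p(z)$. If some $b_j$ were zero, $J_s$ would split into two blocks, on one of which $P$ is $I$ or $0$. That block would have eigenvalues with imaginary part $s$ or $0$, which is impossible for $p\in\cD$. So $J$ is a Jacobi matrix.
\end{proof}

For $k=1$, with $s=\sum\Im\mu_j$, Theorem~\ref{Jacobi} is the existence and uniqueness theorem of~\cite{AT}. Our existence proof is not constructive, but the equation for $H$ in the uniqueness proof suggests Algorithm~\ref{Alg}. Each step needs one Lyapunov solve and one Cholesky factorization.

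\begin{algorithm}
\caption{Reconstruction Template}\label{Alg}
\begin{algorithmic}[1]
\Procedure{Reconstruct}{$\mu_1,\dots,\mu_n,k,s$}
\State $B\longleftarrow$ lower bidiagonal matrix with diagonal $\mu_1,\dots,\mu_n$ and subdiagonal $1,\dots,1$
\State $Y_0\longleftarrow I$
\For{$m=1,2,\dots$}
\State solve $H_m(B-\ii s)-(B-\ii s)^*H_m=-2\ii s\,Y_{m-1}^*QY_{m-1}$\label{Lyap}
\State factor $H_m=Y_m^*Y_m$ \Comment{$Y_m$ upper triangular, positive diagonal}
\State \textbf{output} $T_m=Y_mBY_m^{-1}$
\EndFor
\EndProcedure
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{Converges}
If $\mu_1,\dots,\mu_n$ satisfy~\eqref{Admissible}, then every step of Algorithm~\ref{Alg} is well defined in exact arithmetic, and $T_m\to J_s$, where $J$ is the matrix from Theorem~\ref{Jacobi}.
\end{theorem}
\begin{proof}
By~\eqref{Krylov}, $J_s=XBX^{-1}$ with $X$ upper triangular with positive diagonal. Replace $Y_m$ by $Y_mX^{-1}$ and $H_m$ by $X^{-*}H_mX^{-1}$. This turns the algorithm into the same one with $J_s$ in place of $B$, started from a positive definite $H_0=Y_0^*Y_0$. The matrices $T_m$ are unchanged. It suffices to prove that $H_m$ now tends to a positive multiple of $I$.

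For a positive definite $H$ with Cholesky factor $Y$, let $S(H)=Y^*QY$. Since $Y$ maps $\ran(P)$ onto itself,
\[
v^*S(H)v=\min\{(v+w)^*H(v+w):\,w\in\ran(P)\}~.
\]
So $S$ is order preserving, $S(tH)=tS(H)$ for $t>0$, and $S(H)\le QHQ$. The matrices $U_t=\exp(-\ii t(J_s-\ii s))$ decay exponentially because $\Im\mu_j<s$. Hence the unique solution on line~\ref{Lyap} is $H_m=\Phi(H_{m-1})$, where
\[
\Phi(H)=2s\int_0^\infty U_t^*S(H)U_t\,dt~.
\]
We have $\Phi(I)=I$, since $J_s-\ii s=J-\ii sQ$. As is usual for order-preserving homogeneous maps (cf.~\cite{LN}), it follows that the smallest eigenvalue of $H_m$ does not decrease and the largest does not increase. In particular, every $H_m$ is positive definite, and the largest eigenvalue tends to some $\rho>0$.

Let $H$ be a limit point of $(H_m)$. By continuity of $\Phi$, each $E_j=\rho I-\Phi^j(H)$ is positive semidefinite and has a kernel $N_j\ne\{0\}$. Moreover,
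\[
E_{j+1}=2s\int_0^\infty U_t^*D_jU_t\,dt\quad,\quad D_j=\rho Q-S(\Phi^j(H))\ge QE_jQ\ge0~.
\]
Thus $N_{j+1}=\{v:\,D_jU_tv=0\mbox{ for all }t\ge0\}$. This subspace is invariant under $J_s$, and $QN_{j+1}\subset N_j$. The subspaces $N_j\cap\ran(Q)$ therefore decrease with $j$, and are eventually constant. For large $j$, then,
\[
QN_{j+1}\subset N_j\cap\ran(Q)\subset N_{j+1}~.
\]
So $N_{j+1}$ is invariant under both $J$ and $P$, and must be $\CC^n$. Hence $\rho I=\Phi^{j+1}(H)$ is a limit point of $(H_m)$. Monotonicity of the extreme eigenvalues gives $H_m\to\rho I$.
\end{proof}

\begin{example}[A Single Jordan Block]
Let $n=4$, $k=2$ and $s=2$, and prescribe $\mu_1=\dots=\mu_4=\ii$. If $J$ has zero diagonal and $b_3=b_1$, then
\[
\det(z+\ii-J_s)=(z^2-1-b_1^2)^2+4z^2-b_2^2(z^2+1)~.
\]
This equals $z^4$ when $b_1^2=\sqrt5-2$ and $b_2=\sqrt5-1$. By Theorem~\ref{Jacobi}, no other Jacobi matrix gives this spectrum.
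\end{example}

\section{Realization of Prescribed Eigenvalues}\label{Realization}
We return to the differential operator. The inequalities $0<\Im\mu<s$ from~\cite{OR} turn out to be the only restriction on any finite part of its spectrum.

\begin{theorem}\label{Realize}
Fix $R=(0,a)$ with $0<a<1$, and $s>0$. Let $\mu_1,\dots,\mu_N$ satisfy $0<\Im\mu_j<s$, with repetitions allowed, and let $\Lambda>\max_j\Re\mu_j$. There is a real $V\in L^\infty(\Omega)$ for which the eigenvalues of $\cL_s$ with $\Re\mu\le\Lambda$ are exactly $\mu_1,\dots,\mu_N$.
\end{theorem}

Eigenspaces of $\cL_s$ are one-dimensional, so a value repeated $r$ times gives a Jordan block of size $r$. Since the next eigenvalue can also be chosen freely, no finite initial part of the spectrum determines $V$.

For the proof we approximate a Jacobi matrix and then remove the error by a fixed point argument, in the spirit of Colin de Verdi\`ere~\cite{CdV}. For a bounded real potential on $(0,\ell)$, the Weyl function is $m(z)=-u'(\ell,z)/u(\ell,z)$. It is a Herglotz function, and $m(-t^2)=-t+o(1)$ as $t\to\infty$. Its singular parts are $w_j/(\alpha_j-z)$, where $\alpha_j$ are the Dirichlet eigenvalues and $w_j>0$ are the squared derivatives at $\ell$ of the normalized eigenvectors. These data determine $m$. For the zero potential, $\alpha_j^0=(j\pi/\ell)^2$, $w_j^0=2\alpha_j^0/\ell$, and
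\[
m_0(z)=-\frac1\ell+\frac2\ell\sum_{j\ge1}\frac z{\alpha_j^0-z}~.
\]

We use the following case of the Gel'fand--Levitan theorem~\cite{GL,FY}. If the first $L$ pairs $(\alpha_j^0,w_j^0)$ are replaced by any pairs with distinct real $\alpha_j<\alpha_{L+1}^0$ and with $w_j>0$, the resulting data belong to a real potential on $[0,\ell]$. This potential is smooth, because the Gel'fand--Levitan kernel is smooth and of finite rank. Its Weyl function is
\begin{align}\label{Modified}
m(z)=\sum_{j\le L}\frac{w_j}{\alpha_j-z}-\frac{2L+1}\ell+\frac2\ell\sum_{j>L}\frac z{\alpha_j^0-z}~.
\end{align}
This yields an approximation result with control of the poles; compare the density theorem of Hur~\cite{Hur} on the half-line.

\begin{proposition}\label{Approx}
Fix $\ell>0$, $r\ge0$ and $\gamma\in\{0,1\}$. Consider the functions
\begin{align}\label{Rational}
g(z)=\beta+\gamma z+\sum_{j=1}^r\frac{w_j}{\alpha_j-z}\quad,\quad\beta\in\mathbb R\quad,\quad\alpha_1<\dots<\alpha_r\quad,\quad w_j>0~,
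\end{align}
with parameters in a compact set of such values. For every large $L$ and every $g$, there is a bounded real potential on $(0,\ell)$ whose Weyl function is $g+e_{L,g}$. Here $e_{L,g}$ is holomorphic for $\Re z<\sqrt L$ and depends continuously on $g$. As $L\to\infty$, it tends to zero locally uniformly in $z$ and uniformly in $g$.
\end{proposition}
\begin{proof}
We choose the $L$ pairs in~\eqref{Modified}. Take the $r$ pairs of $g$. If $\gamma=1$, add the pair $(\sqrt L,L)$, which contributes $L/(\sqrt L-z)=\sqrt L+z+o(1)$. Place the remaining poles at fixed distinct points of $[\alpha_L^0/2,\alpha_L^0]$. Choose their weights so that the ratios $w_j/\alpha_j$ are equal and have the sum
\[
A=\beta+(2L+1)/\ell-\gamma\sqrt L~,
\]
which is positive for large $L$. These poles contribute $A(1+O(L^{-2}))=A+o(1)$ for bounded $z$. The last sum in~\eqref{Modified} is $o(1)$, and the total is $g+o(1)$.
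\end{proof}

\begin{proof}[Proof of Theorem~\ref{Realize}]
Let $p_0(z)=\prod_j(z-\mu_j)$ and $n=N+2$. Let $k$ be the least integer with $ks>\sum\Im\mu_j$, so that $1\le k\le N$. For a monic polynomial $p$ of degree $N$, with zeros $\zeta_j$, put
\[
\nu(p)=\Lambda+2+\frac\ii2\Big(ks-\sum_j\Im\zeta_j\Big)~.
\]
Choose a small closed ball $\cB$ about $p_0$ in the space of coefficients, so that $\Re\zeta_j<\Lambda$ and $p(z)(z-\nu(p))^2\in\cD$ for all $p\in\cB$. By Theorem~\ref{Jacobi}, this product is $\det(z-J_s)$ for a Jacobi matrix $J$ depending continuously on $p$.

Let $J_-$ and $J_+$ be the leading $(k-1)\times(k-1)$ and trailing $(n-k)\times(n-k)$ blocks of $J$, with characteristic polynomials $\pi_-$ and $\pi_+$. The Schur complement onto the $k$th coordinate gives
\begin{gather*}
p(z)(z-\nu(p))^2=\pi_-(z-\ii s)\,\pi_+(z)\,\big[g_-(z-\ii s)+g_+(z)\big]~,\\
g_-(z)=z-J_{kk}+b_{k-1}^2\big[(J_--z)^{-1}\big]_{k-1,k-1}\quad,\quad g_+(z)=b_k^2\big[(J_+-z)^{-1}\big]_{1,1}~.
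\end{gather*}
If $k=1$, then $\pi_-=1$ and the last term of $g_-$ is absent. Both $g_\pm$ have the form~\eqref{Rational}, and their poles are exactly the zeros of $\pi_\pm$.

Apply Proposition~\ref{Approx} to $g_-$ with $\ell=a$, and to $g_+$ with $\ell=1-a$. Denote the resulting solutions by $u_\mp$ and the Weyl functions by $m_\mp$. Let $V=V_{L,p}$ be the first potential on $(0,a)$, followed by the reflection of the second on $(a,1)$. Evaluating a Wronskian at $x=a$, we find for $\cL_s$ that
\begin{align}\label{Wronskian}
\Delta(z)=-u_-(a,z-\ii s)\,u_+(1-a,z)\,\big[m_-(z-\ii s)+m_+(z)\big]~.
\end{align}
In the half-plane $\Re z<\sqrt L$, the zeros of $u_-(a,\cdot)$ and $u_+(1-a,\cdot)$ are simple, and are those of $\pi_-$ and $\pi_+$. So the eigenvalues of $\cL_s$ in this half-plane are, with multiplicity, the zeros of
\[
F_{L,p}(z)=\pi_-(z-\ii s)\,\pi_+(z)\,\big[m_-(z-\ii s)+m_+(z)\big]~.
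\]
As $L\to\infty$, $F_{L,p}(z)\to p(z)(z-\nu(p))^2$ locally uniformly in $z$ and uniformly in $p\in\cB$.

We next exclude eigenvalues far to the left. Choose $t_0<\Lambda$ smaller than the real parts of all zeros of $p$ and $\pi_\pm$, and such that $g_-(t_0)+g_+(t_0)<-1$, for every $p\in\cB$. For large $L$, the function $m_-+m_+$ has no poles on $(-\infty,t_0]$, is increasing there, and is negative at $t_0$. By~\eqref{Wronskian} with $s=0$, we have $\lambda_1>t_0$. The Rayleigh quotient then gives $\Re\mu>t_0$ for every eigenvalue of $\cL_s$.

By Rouch\'e's theorem, for large $L$ and all $p\in\cB$, the function $F_{L,p}$ has exactly $N$ zeros in the rectangle $[t_0,\Lambda+1]+\ii[-1,s+1]$. Let $\Psi_L(p)$ be the monic polynomial with these zeros. Their power sums are contour integrals of $z^jF_{L,p}'/F_{L,p}$. Hence $\Psi_L$ is continuous on $\cB$, and tends uniformly to the identity. For large $L$, the map $p\mapsto p_0+p-\Psi_L(p)$ sends $\cB$ into itself. Brouwer's theorem provides $p$ with $\Psi_L(p)=p_0$, and $V_{L,p}$ is the required potential.
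\end{proof}

\section{Concluding Remarks}\label{Conclusions}
For Schr\"odinger operators on an interval, with $R$ an end interval, the shift of~\cite{OR} loses no information. Individual eigenvalues of $\cL_s$ may be poor indicators of localization, and any finite pattern of them in the strip is possible. Yet the full list determines $V$, and with it every eigenvector of $\cL$.

The second part of~\eqref{Q} has been answered completely only for Jacobi matrices. For $\cL_s$ we have characterized the finite initial parts of the spectrum, but not the infinite sequences that occur. We have no rate of convergence for Algorithm~\ref{Alg}, and have not studied its behavior under rounding. Finally, the weight in~\eqref{FluxId} changes sign when $R$ is an interior interval, and the transformation kernel has no direct counterpart in higher dimensions. Uniqueness for non-symmetric interior intervals, and in dimensions $d\ge2$, is not decided by our arguments.

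\end{document}
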